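# SMOOTH VERIFICATION FUNCTIONS FOR OPTIMAL CONTROL IN BANACH SPACES, WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the optimal control of semilinear evolution equations in a separable Banach space, over a bounded time interval, with state and target constraints and non-negative costs. The semigroup is arbitrary. The nonlinearity and running cost are continuous and satisfy a local uniformity and growth condition. Admissible boundary control is allowed under a convexity assumption.

The robust value is the limit of the infimal cost as errors in the dynamics and constraints tend to zero. We prove that it equals the best lower bound given by Gâteaux smooth solutions of the Hamilton–Jacobi inequality. Continuously Fréchet differentiable solutions suffice, for all problems with a given semigroup, if and only if the dual space is separable and the adjoint semigroup is strongly continuous. Both conditions hold in reflexive spaces. For two classes of Lipschitz problems we identify the robust value with the ordinary or relaxed value, and obtain a necessary and sufficient condition for optimality.

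## NOTATION

All spaces are real. $U(z,r)$ is the open ball with centre $z$ and radius $r$, and $a_+=\max(a,0)$. A step function is constant on each of finitely many intervals.

A function $\varphi$ on an open set is of class $C^1_w$ if it is Gâteaux differentiable and $D\varphi$ is locally bounded and continuous from the norm topology to the weak\* topology. Such a function is locally Lipschitz and obeys the chain rule along $C^1$ curves. It is of class $C^1$ if $D\varphi$ is norm continuous.

## Chapter 0. INTRODUCTION

A smooth solution of the Hamilton–Jacobi inequality gives a lower bound for the value of a control problem. Vinter and Lewis proved that in finite dimensions these bounds are sharp, however irregular the Bellman function may be [Le], [VL]. Their theorem was extended in [FV] and [Vi], and underlies the computational method of [LHPT]. Lewis asked for a corresponding theory on function spaces, so that partial differential equations could be treated [Le, §8.3].

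The original proof applies convex duality to a compact set of measures. The infinite dimensional versions known to us, such as [RT] and [CHMS], retain compactness and use test functions depending on finitely many coordinates. A formulation for parabolic equations using finite dimensional measures is studied in [LFFHK]. Without compactness, functions of finitely many coordinates are inadequate (§6.2). Viscosity theory handles an unbounded generator through special test functions and continuity of the data in a weaker norm [CL], or through Tataru's non-smooth distance [Ta]. It does not supply classical solutions of the inequality.

We prove the value theorem without compactness, for semilinear systems satisfying (H1)–(H3) below. The quantity recovered is the robust value. We also determine exactly when Fréchet smooth functions suffice. To our knowledge the theorem is new even in Hilbert space.

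The proof uses no measures. Its main step is to approximate a Lipschitz subsolution by classical ones. We build smooth subsolutions which nearly touch it from above and from below at a prescribed point. The infimum of the upper functions and the supremum of the lower ones need not be smooth. A particular combination of the two, however, depends locally on finitely many of them and can be smoothed.

Several ingredients are borrowed. Minimization over the duration of a motion is modelled on Tataru's distance, and an integral approximation of that distance occurs in [CKT]. Smoothing a convex function by penalizing the dual variable is standard in renorming theory [DGZ]. Patching by regularized maxima goes back to Richberg [Ri].

Chapter 1 states the results and chapter 2 reduces the value theorem to the approximation theorem. That theorem is proved in chapters 3 and 4. Chapter 5 contains the converse, and chapter 6 the optimality conditions. Three auxiliary lemmas are proved in the appendices.

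## Chapter 1. THE CONTROL PROBLEM AND ITS DUAL

### §1.1 Formulation

Let $X$ and $E$ be separable Banach spaces, let $\Omega\subset E$ be non-empty, and let $A$ generate a strongly continuous semigroup $S$ on $X$. As usual $X_{-1}$ is the extrapolation space. The semigroup extends to it, $A$ extends to a bounded map $X\to X_{-1}$, and $D(A)=\{x:Ax\in X\}$. Put $Y=X\times\mathbb R$, with points $y=(x,t)$ and norm $\|x\|+|t|$. The system is
$$\dot x=Ax+Bu+f(x,t,u),\qquad u\in\Omega,$$
and the running cost is $\ell$. We assume:

**(H1)** $B:E\to X_{-1}$ is bounded and linear. For some $q\in[1,\infty)$, the integral $\int_0^1S(1-r)Bu(r)\,dr$ belongs to $X$ for every $u\in L^q(0,1;E)$.

**(H2)** $f:Y\times\Omega\to X$ and $\ell:Y\times\Omega\to[0,\infty)$ are continuous. For each $z\in Y$,
$$\sup_{u\in\Omega}\frac{\|f(z,u)\|+\|u\|^q}{1+\ell(z,u)}<\infty,\qquad
\lim_{y\to z}\,\sup_{u\in\Omega}\frac{\|f(y,u)-f(z,u)\|+|\ell(y,u)-\ell(z,u)|}{1+\ell(z,u)}=0 .$$

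**(H3)** Either $B=0$, or else $\Omega$ is convex, $f$ is affine in $u$ and $\ell$ is convex in $u$.

(H1) is the usual admissibility condition for boundary control. It implies that $u\mapsto\int_0^{\,\cdot}S(\cdot-r)Bu(r)\,dr$ is bounded from $L^q(0,\tau;E)$ to $C([0,\tau];X)$ for each $\tau$ [We]. The displayed conditions in (H2) are automatic when $\Omega$ is compact. They also permit unbounded controls with coercive cost.

We treat time as a state. Thus $A$ and $B$ are extended by zero in the last coordinate, and $f$ is given last coordinate $1$.

A *trajectory* on $[0,s_1]$ consists of a continuous $y$, a measurable $\Omega$-valued $u$, and an error $w\in L^1(0,s_1;Y)$, such that $\int\ell(y,u)\,ds<\infty$ and
$$y(s)=S(s)y(0)+\int_0^sS(s-r)\,[\,Bu+f(y,u)+w\,]\,dr. \tag{1.1}$$
By (H2) and the connectedness of $Y$, the functions $1+\ell(y,\cdot)$ are uniformly comparable for $y$ near any compact set. Hence $u\in L^q$ and $f(y,u)\in L^1$, so (1.1) makes sense.

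Fix a closed state constraint $G\subset X\times[t_0,T]$, an initial point $y_0=(x_0,t_0)\in G$, a non-empty closed target $\Gamma\subset G$, and any function $\chi:\Gamma\to[0,\infty)$. A *$\delta$-process* is a trajectory starting at $y_0$, together with a point $\gamma\in\Gamma$, such that
$$\int_0^{s_1}\|w\|\,ds\le\delta,\qquad \operatorname{dist}(y(s),G)\le\delta\ \text{ for all }s,\qquad \|y(s_1)-\gamma\|\le\delta .$$
Its cost is $\int_0^{s_1}\ell(y,u)\,ds+\chi(\gamma)$. Let $\eta_\delta$ be the infimum of these costs, with $\inf\emptyset=\infty$. The $0$-processes are the *admissible* ones, and $\eta_0$ is the ordinary value. The *robust value* is
$$\eta^*=\lim_{\delta\downarrow0}\eta_\delta\le\eta_0 .$$

### §1.2 The Dual Program

Put $D_u=\{y\in Y:Ay+Bu\in Y\}$. This is the translate of $D(A)$ by $(\lambda-A)^{-1}Bu$, for large $\lambda$, and so is dense. For $y\in D_u$ define
$$L\varphi(y,u)=\langle D\varphi(y),\,Ay+Bu+f(y,u)\rangle .$$
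An inequality involving $L\varphi$ is said to hold on an open set $O$ if it holds for all $u\in\Omega$ and $y\in O\cap D_u$.

Write $G_r=\{y:\operatorname{dist}(y,G)<r\}$. Let $\Psi_w$ consist of the functions $\varphi$ which, on some $G_r$ with $r>0$, are of class $C^1_w$, have bounded derivative, and satisfy
$$L\varphi+\ell\ge0\ \text{ on }G_r,\qquad \varphi\le\chi\ \text{ on }\Gamma. \tag{1.2}$$
Let $\Psi$ consist of its members of class $C^1$. Our sign convention is opposite to that of [Le].

### §1.3 The Main Results

**Value Theorem (1.3).** *Under* (H1)–(H3),
$$\eta^*=\sup\{\varphi(y_0):\varphi\in\Psi_w\}.$$

The passage to Fréchet derivatives is governed by the following condition.

**(H\*)** $X^*$ is separable, and $\|S(s)^*p-p\|\to0$ as $s\downarrow0$ for every $p\in X^*$.

This holds for every $A$ when $X$ is reflexive [Ne, ch. 1].

Call the *test problem* the uncontrolled problem
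$$\dot x=Ax,\quad \ell=0,\quad y_0=(0,0),\quad G=X\times[0,1],\quad\Gamma=X\times\{1\},\quad\chi=(1-\|x\|)_+ .$$
It has $\eta^*=\eta_0=1$.

**Theorem (1.4).** *For a separable Banach space $X$ and a generator $A$ on $X$, the following are equivalent.*

(i) (H\*) *holds.*

(ii) $\eta^*=\sup\{\varphi(y_0):\varphi\in\Psi\}$ *for every problem satisfying* (H1)–(H3).

(iii) *The test problem has some $\varphi\in\Psi$ with $\varphi(y_0)>0$.*

## Chapter 2. REDUCTION TO AN APPROXIMATION THEOREM

Replacing $A$ by $A-\omega$ on $X$, and $f$ by $f+\omega x$, changes neither the trajectories, nor $L$, nor the hypotheses. An equivalent norm leaves $\eta^*$ unchanged. So in chapters 2–4 we assume that **$S$ is a contraction semigroup**.

In these chapters and the appendices, *regular* means $C^1_w$ in general, and means $C^1$ when (H\*) is assumed. This proves (1.3) and the implication (i)⇒(ii) of (1.4) together.

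### §2.1 Verification

**Lemma (2.1).** *Let $\varphi\in C_w^1(O)$ satisfy $L\varphi+\ell\ge0$. Along every trajectory in $O$,*
$$\varphi(y(0))\le\varphi(y(s_1))+\int_0^{s_1}\big[\ell(y,u)-\langle D\varphi(y),w\rangle\big]\,ds .$$

*Proof.* Regard $u$ and $F=f(y,u)+w$ as the inputs. Suppose first that both are constant and $y(0)\in D_u$. Then
$$y(s)=y(0)+\int_0^sS(r)\,[Ay(0)+Bu+F]\,dr .$$
This curve is $C^1$, remains in $D_u$, and has derivative $Ay+Bu+F$. The chain rule gives the assertion. It extends to all initial points by density, and to step inputs by concatenation.

In general, choose step functions $F_n\to F$ in $L^1$. Choose $\Omega$-valued step functions $u_n$ such that $(u_n,\ell(y(0),u_n))\to(u,\ell(y(0),u))$ in $L^1$ and almost everywhere. This is possible because an integrable function is a limit of step functions with values in its range.

By (H2) and Vitali's theorem, $u_n\to u$ in $L^q$, so the corresponding states $y_n$ converge uniformly to $y$. For the same reasons $f(y_n,u_n)$ and $\ell(y_n,u_n)$ converge in $L^1$. Finally, $D\varphi(y_n)$ is uniformly bounded and converges weak\* at each time. The inequality therefore passes to the limit. □

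### §2.2 Dominated Functions

Let $O\subset Y$ be open and $k>0$. A function $V:O\to\mathbb R$ is *$k$-dominated* if every trajectory in $O$ satisfies
$$V(y(0))\le V(y(s_1))+\int_0^{s_1}[\ell(y,u)+k\|w\|]\,ds .$$

**Lemma (2.2).** *A $k$-dominated function is $k$-Lipschitz on each ball contained in $O$.*

*Proof.* For $s>0$ consider the map $F\mapsto\int_0^sS(s-r)F(r)\,dr$ from $L^1$ to $Y$. Concentrating $F$ near $r=s$ shows that the image of the unit ball is dense in the unit ball. By successive approximation, each $a\in Y$ has a preimage of norm at most $\|a\|+s$.

Fix a constant control $u$ and a ball $U(z,r)\subset O$ on which $f(\cdot,u)$ and $\ell(\cdot,u)$ are bounded. Let $y_1,y_2\in U(z,r/4)$. We can steer $y_1$ to $y_2$ in time $s$, using $u$ and a forcing with $\|F\|_{L^1}\le\|y_1-y_2\|+o(1)$. For small $s$ this motion stays in $U(z,r)$. Set $w=F-f(y,u)$ and let $s\downarrow0$ to obtain
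$$V(y_1)\le V(y_2)+k\|y_1-y_2\| .$$
Subdivision of segments completes the proof. □

**Approximation Theorem (2.3).** *Let $V$ be $k$-dominated on $O$, and let $\varepsilon>0$. There is a regular function $\varphi$ on $O$ such that*
$$V\le\varphi\le V+\varepsilon,\qquad\|D\varphi\|\le k+\varepsilon,\qquad L\varphi+\ell\ge-\varepsilon(1+\ell).$$

### §2.3 Proof of the Value Theorem

Take $\varphi\in\Psi_w$ with $\|D\varphi\|\le C$ on $G_r$, and a $\delta$-process with $\delta<r$. The segment from $y(s_1)$ to $\gamma$ lies in $G_r$. By (2.1), the cost is at least $\varphi(y_0)-2C\delta$. Hence $\varphi(y_0)\le\eta^*$.

Conversely, take a real $\lambda<\eta^*$. Choose $\delta>0$ with $\eta_\delta>\lambda$, and $k>0$ with $k\delta\ge\lambda$. For $z\in G_\delta$ set
$$V(z)=\inf\Big\{\int_0^{s_1}[\ell+k\|w\|]\,ds+\chi(\gamma)+k\|y(s_1)-\gamma\|\Big\}.$$
The infimum is over $\gamma\in\Gamma$ and trajectories in $G_\delta$ starting at $z$, including that of duration zero. This function is finite and $k$-dominated, and $V\le\chi$ on $\Gamma$. A competitor starting at $y_0$ is either a $\delta$-process or pays a penalty of at least $k\delta$. Thus $V(y_0)\ge\lambda$.

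Take $\varphi$ from (2.3) and put
$$\tilde\varphi=\frac{\varphi-\varepsilon+\varepsilon(t-T)}{1+\varepsilon}.$$
Since $\chi\ge0$, and $t\le T$ on $\Gamma$, the regular function $\tilde\varphi$ satisfies (1.2). Also
$$\tilde\varphi(y_0)\ge\frac{\lambda-\varepsilon(1+T-t_0)}{1+\varepsilon}.$$
Let $\varepsilon\downarrow0$ and $\lambda\uparrow\eta^*$. □

## Chapter 3. LOCAL CONSTRUCTION OF SMOOTH SUBSOLUTIONS

### §3.1 The Frozen System

Fix a $k$-dominated $V$, a point $z_0\in O$, and $0<\varepsilon\le\frac12$. Put $\Lambda(u)=1+\ell(z_0,u)$. By (H2) there is a ball $U(z_0,r)\subset O$ on which
$$k\|f(y,u)-f(z_0,u)\|+|\ell(y,u)-\ell(z_0,u)|\le\varepsilon\Lambda(u). \tag{3.1}$$
In particular $\Lambda(u)\le2(1+\ell(y,u))$ there. Set $\ell_0(u)=\ell(z_0,u)+2\varepsilon\Lambda(u)$.

For $0\le s\le1$, let $R_s$ be the set of pairs $(m,c)$ produced by step controls through
$$m=\int_0^sS(s-\tau)[Bu(\tau)+f(z_0,u(\tau))]\,d\tau,\qquad c=\int_0^s\ell_0(u(\tau))\,d\tau .$$
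The *frozen motion* from $y$ ends at $S(s)y+m$ and has cost $c$. These sets have three properties.

(a) If $(m,c)\in R_h$, $(m',c')\in R_s$ and $s+h\le1$, then $(S(s)m+m',c+c')\in R_{s+h}$.

(b) The closure of $R_s+\{0\}\times[0,\infty)$ is convex. Under the second alternative of (H3), take convex combinations of controls. When $B=0$, alternate rapidly between two step controls. The integrands are piecewise continuous, so the integrals converge to the desired convex combination.

(c) $\|S(s)z_0+m-z_0\|\to0$ as $c\to0$, uniformly over $s\le1$ and $(m,c)\in R_s$. Indeed, by (H2), each of $s$, $\int\|u\|^q$ and $\int\|f(z_0,u)\|$ is bounded by a constant times $c$. Now use (H1).

Choose $c_0>0$ so that the norm in (c) is less than $r/2$ when $c\le c_0$. Then fix
$$s_0=\min\Big(1,\frac{c_0}{2\varepsilon}\Big),\qquad \rho=\min\Big(\frac r2,\frac{\varepsilon s_0}{16k}\Big),\qquad U=U(z_0,\rho).$$
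For $M\ge1$ define the penalized steering cost
$$I_M(s,a)=\inf\{Mc+k\|a+m\|:(m,c)\in R_s\}.$$

**Lemma (3.2).** *For $y,z\in U$ and $0\le s\le s_0$,*
$$V(y)-V(z)+\varepsilon s\le I_1(s,S(s)y-z).$$

*Proof.* Take $(m,c)\in R_s$. The left side is at most $2k\rho+\varepsilon s_0\le c_0$, so we may assume $c\le c_0$. The entire frozen motion from $y$ then stays in $U(z_0,r)$. It is a trajectory with error $f(z_0,u)-f(y(\cdot),u)$. Domination, (3.1) and (2.2) give
$$V(y)+\varepsilon s\le c+V(S(s)y+m)\le c+V(z)+k\|S(s)y+m-z\| .\qquad\square$$

### §3.2 Smoothing the Steering Cost

**Lemma (3.3).** *Given $M\ge1$ and $\delta>0$, there is a Borel function $J$ on $[0,1]\times Y$ such that each $J(s,\cdot)$ is regular, with derivative of norm at most $k$, and*
$$I_M-\delta\le J\le I_M .$$
*Moreover, if $(m,c)\in R_h$ and $s+h\le1$, then*

(i) $J(s+h,a)\le J(s,a+S(s)m)+Mc$;

(ii) $J(s+h,S(h)a-m)\le J(s,a)+Mc+\delta h$.

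*Proof.* Let $P$ be the closed ball of radius $k$ about zero in $Y^*$. It is weak\* compact and metrizable, and invariant under $S(h)^*$. Lemma (A2.1) supplies a strictly convex, weak\* lower semi-continuous $\Theta:P\to[0,1]$ with
$$\Theta(S(h)^*p)\le\Theta(p)+h .$$
Define
$$H(s,p)=\inf_{(m,c)\in R_s}[\langle p,m\rangle+Mc],\qquad
J(s,a)=\max_{p\in P}\,[\langle p,a\rangle+H(s,p)-\delta\Theta(p)].$$
The function $H(s,\cdot)$ is concave and weak\* upper semi-continuous, with values in $[-\infty,\infty)$, and is finite at $0$. So the maximum is attained at a unique point $p(a)$. Without the term $\delta\Theta$, the maximum would equal $I_M(s,a)$, by property (b) and the minimax theorem [Fa]. This gives the bounds on $J$.

Fix $s$ and let $a_n\to a$. Then $p(a_n)$ is a maximizing sequence for $J(s,a)$, so it converges weak\* to $p(a)$. Both $H$ and $-\delta\Theta$ are upper semi-continuous, and their sum converges to its value at $p(a)$. Hence $\Theta(p(a_n))\to\Theta(p(a))$. Under (H\*), lemma (A2.1) now gives norm convergence. The inequalities
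$$\langle p(a),e\rangle\le J(s,a+e)-J(s,a)\le\langle p(a+e),e\rangle$$
show that $J(s,\cdot)$ is regular, with derivative $p(a)$.

Property (a), used in each order, gives
$$H(s+h,p)\le H(s,p)+\langle p,S(s)m\rangle+Mc,$$
$$H(s+h,p)\le H(s,S(h)^*p)+\langle p,m\rangle+Mc .$$
The first implies (i). The second implies (ii), on using $S(h)^*p$ as a competitor for $J(s,a)$.

Finally, (i) with a fixed constant control shows that $J(s+h,a)\le J(s,a)+o(1)$ as $h\downarrow0$, uniformly in $s$. The bounded function $J(\cdot,a)$ therefore has one-sided limits everywhere, and is Borel. Continuity in $a$ gives joint measurability. □

### §3.3 Upper and Lower Functions

**Lemma (3.4).** *Let $W$ be $k$-Lipschitz on $U$. Let $z\in U$, $M\ge1$ and $0<\delta\le\varepsilon s_0/16$.*

(a) *Suppose $W(y)-W(z)+\varepsilon s-\delta\le I_M(s,S(s)y-z)$ for all $y\in U$, $s\le s_0$. Then there is a regular $g^+$ on $U$ with*
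$$W(y)-2\delta\le g^+(y)\le W(z)+k\|y-z\|+2\delta .$$

(b) *Suppose $W(z)-W(y)+\varepsilon s-\delta\le I_M(s,S(s)z-y)$ for all $y\in U$, $s\le s_0$. Then there is a regular $g^-$ on $U$ with*
$$W(z)-k\|y-z\|-2\delta\le g^-(y)\le W(y)+2\delta .$$

*In either case $\|Dg^\pm\|\le k$, and for $y\in U\cap D_u$,*
$$\langle Dg^\pm(y),Ay+Bu+f(z_0,u)\rangle\ge-M\ell_0(u)-\delta. \tag{3.5}$$

*Proof.* With $J$ from (3.3), put
$$F^+(s,y)=W(z)+J(s,S(s)y-z),\qquad F^-(s,y)=-W(z)+J(s,S(s)z-y).$$
The respective hypotheses give
$$F^\pm(s,y)\ge\pm W(y)+\varepsilon s-2\delta. \tag{3.6}$$
Use one constant control as a competitor in $I_M$. Since $S(s)z\to z$, there is $\sigma\in(0,s_0]$ such that
$$F^\pm(s,y)\le\pm W(z)+k\|y-z\|+\delta\qquad(s\le\sigma,\ y\in U).$$

Let $\widehat F^\pm$ be the smoothed minima over $s$ given by lemma (A1.2), and put $g^\pm=\pm\widehat F^\pm$. That lemma yields the stated regularity and bounds.

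We also have $\widehat F^\pm(y)\le\pm W(y)+4k\rho+2\delta$. Since $4k\rho+4\delta\le\varepsilon s_0/2$, inequality (3.6) shows that
$$F^\pm(s,y)\ge\widehat F^\pm(y)\qquad(s\ge s_0/2).$$
Long durations thus make no contribution, and (A1.2)(c) is available.

Let $h\le s_0/2$ and $(m,c)\in R_h$, and suppose $y$ and $y'=S(h)y+m$ lie in $U$. Parts (i) and (ii) of (3.3) give, for $s\le s_0/2$,
$$F^+(s+h,y)\le F^+(s,y')+Mc,\qquad F^-(s+h,y')\le F^-(s,y)+Mc+\delta h .$$
By (A1.2)(c), both functions satisfy
$$g^\pm(y)\le g^\pm(y')+Mc+\delta h .$$
For a constant control $u$ and $y\in D_u$, we have $c=h\ell_0(u)$ and $y'=y+h[Ay+Bu+f(z_0,u)]+o(h)$. Dividing by $h$ and letting $h\downarrow0$ proves (3.5). □

Call a regular function $g$ on $U$ *good* if
$$\|Dg\|\le k,\qquad Lg+\ell\ge-8\varepsilon(1+\ell).$$

**Proposition (3.7).** *For every $z\in U$ and $0<\delta\le\varepsilon s_0/16$, there are good functions $g^\pm$ satisfying the bounds in* (3.4) *with $W=V$.*

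*Proof.* By (3.2), both parts of (3.4) apply with $M=1$. Then (3.5), (3.1) and $\delta\le\varepsilon$ give $Lg^\pm+\ell\ge-4\varepsilon\Lambda\ge-8\varepsilon(1+\ell)$. □

The same construction provides a cut-off function compatible with the unbounded operators.

**Proposition (3.8).** *There are a constant $C$ and a regular function $\beta\le7$ on $U$ such that*
$$\beta\ge1\ \text{ on }U(z_0,\rho/4),\qquad\beta\le-1\ \text{ on }U\setminus U(z_0,\rho/2),$$
$$\|D\beta\|\le C,\qquad L\beta\ge-C(1+\ell).$$

*Proof.* Take $W(y)=-k\|y-z_0\|$, $z=z_0$ and $\delta=k\rho/32$. The hypothesis of (3.4)(b) requires
$$k\|y-z_0\|+\varepsilon s-\delta\le Mc+k\|S(s)z_0+m-y\|\qquad\text{for }(m,c)\in R_s .$$
By property (c), and since $c\ge\varepsilon s$, this holds for all $M\ge1$ when $c$ is below some $c_1>0$. It holds for $c\ge c_1$ once $Mc_1\ge k\rho+\varepsilon s_0$.

The resulting $g^-$ satisfies $|g^--W|\le k\rho/16$. Set $\beta=6+16g^-/(k\rho)$. With $\theta=\|y-z_0\|/\rho$, we have $5-16\theta\le\beta\le7-16\theta$. The bound on $L\beta$ follows from (3.5) and (3.1). □

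## Chapter 4. COMPLETION OF THE PROOF OF APPROXIMATION

### §4.1 Uniform Approximation on a Ball

Each function in (3.7) approximates $V$ only near its own point $z$, and finitely many of these neighbourhoods need not cover $U$. The following argument replaces compactness.

**Proposition (4.1).** *On $U$, the function $V$ is a uniform limit of good functions.*

*Proof.* Fix a small $\delta>0$ and a dense sequence $(z_i)$ in $U$. Let $g_i^\pm$ be given by (3.7) at $z_i$. Everywhere on $U$,
$$g_i^+\ge V-2\delta,\qquad g_i^-\le V+2\delta .$$
The open sets $N_i=U\cap U(z_i,\delta/(2k))$ cover $U$, and on $N_i$,
$$g_i^+\le V+3\delta\le g_i^-+6\delta .$$
Define
$$v_n=\min\{g_1^+,\dots,g_n^+,\ g_n^-+6\delta\}.$$
Then $v_n\le V+8\delta$ on $U$. On $N_i$, the last entry in the definition of $v_i$ is redundant. Consequently
$$v_i\ge V-2\delta\quad\text{and}\quad v_n\le v_i\ \text{ for all }n>i,\qquad\text{on }N_i. \tag{4.2}$$
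Thus $\sup_n v_n$ is uniformly close to $V$, and is locally a finite maximum.

It remains to smooth it. Put $\delta_n=4^{-n}\delta$. Apply lemma (A1.1) to the negatives of the entries of $v_n$, change sign, and add a constant. This gives a regular $\psi_n$ with
$$v_n+2\delta_n\le\psi_n\le v_n+3\delta_n .$$
It is good, because its derivative at each point is a convex combination of derivatives of good functions.

By (4.2), $\psi_n+\delta_n\le\psi_i$ on $N_i$ for all $n>i$. Lemma (A1.1) therefore applies to the entire sequence $(\psi_n)$. It produces a good $\varphi$ with $V-2\delta\le\varphi\le V+9\delta$. □

### §4.2 Proof of Theorem (2.3)

Chapter 3 associates a ball with every point of $O$. By separability, choose countably many of them, $U_j=U(z_j,\rho_j)$, such that the smaller balls $U(z_j,\rho_j/4)$ cover $O$. Let $\beta_j$ and $C_j$ be given by (3.8). Choose $a_j>0$ with
$$a_1\le\varepsilon,\qquad a_{j+1}\le a_j/16,\qquad a_jC_j\le\varepsilon .$$
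By (4.1) there is a good $\varphi_j$ on $U_j$ with $|\varphi_j-V|\le a_j/4$. Put
$$\psi_j=\varphi_j+a_j\beta_j,\qquad\delta_j=a_j/4 .$$
On $U_j$ we have
$$\|D\psi_j\|\le k+\varepsilon,\qquad L\psi_j+\ell\ge-9\varepsilon(1+\ell),\qquad\psi_j+\delta_j\le V+8a_j .$$

We check the hypothesis of (A1.1) near a point $y\in U(z_i,\rho_i/4)$, using the finite set $\mathcal I=\{j\le i:y\in U_j\}$. Near $y$ we have $\psi_i\ge V+3a_i/4$. An index outside $\mathcal I$ falls into one of two cases.

- If $j>i$, then $\psi_j+\delta_j\le V+a_i/2$.
- If $j\le i$ and $y\notin U_j$, then points near $y$ lie outside $U(z_j,\rho_j/2)$. There $\psi_j+\delta_j\le V-a_j/2$, wherever $\psi_j$ is defined.

So (A1.1) gives a regular $\varphi$ on $O$ with
$$V\le\varphi\le V+8\varepsilon,\qquad \|D\varphi\|\le k+\varepsilon,\qquad L\varphi+\ell\ge-9\varepsilon(1+\ell).$$
Replace $\varepsilon$ by $\varepsilon/9$. □

**Remark.** The proof of (2.3) makes no use of the time coordinate. Taking $A$, $B$, $f$ and $\ell$ to be zero shows that, on any Banach space with separable dual, a $k$-Lipschitz function is a uniform limit of $C^1$ functions with Lipschitz constant at most $k+\varepsilon$. In Hilbert space this follows from [LL]. The general theorem of [HJ] allows the Lipschitz constant to increase by a fixed factor.

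## Chapter 5. THE NECESSITY OF (H\*)

We finish the proof of (1.4). The implication (ii)⇒(iii) is immediate.

Suppose (iii) holds, and write $a=\varphi(0,0)>0$ and $\psi=\varphi(\cdot,1)$. Lemma (2.1) gives
$$\varphi(x,1-h)\le\psi(S(h)x)\qquad(x\in X,\ 0\le h\le1). \tag{5.1}$$
In particular $\psi(0)\ge a$. Also $\psi(x)\le(1-\|x\|)_+$.

Let $\|p\|<a$. On the closed unit ball the function $\psi-p$ is bounded above. Its value at the origin exceeds its supremum on the sphere. Ekeland's principle [Ek] therefore provides interior points at which $\|D\psi-p\|$ is arbitrarily small. So the closure of $D\psi(X)$ contains a ball of $X^*$. Since $D\psi$ is continuous and $X$ is separable, $X^*$ is separable.

Now fix $x$, put $p=D\psi(x)$, and let $M_0=\sup_{h\le1}\|S(h)\|$. Apply (5.1) at $x+e$ and expand both sides about $(x,1)$. By Fréchet differentiability, for each $\varepsilon>0$ there is $r>0$ such that
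$$\langle p,e-S(h)e\rangle\le\varepsilon(1+M_0)r+o(1)\qquad(h\downarrow0),$$
uniformly for $\|e\|\le r$. The term $o(1)$ accounts for $h$ and $\|S(h)x-x\|$. Taking the supremum over $e$ gives
$$\limsup_{h\downarrow0}\|p-S(h)^*p\|\le\varepsilon(1+M_0).$$
Thus $S(h)^*p\to p$ for every $p\in D\psi(X)$. The functionals with this property form a closed subspace. It contains a ball, so it is all of $X^*$. □

**Note.** Separability of $X^*$ alone is insufficient. In $c_0$ take the summing basis $b_n=e_1+\dots+e_n$, whose partial sum projections $P_n$ have norm at most $2$. The operators
$$S(s)=\sum_{n\ge1}(e^{-ns}-e^{-(n+1)s})P_n\qquad(s>0)$$
are uniformly bounded and satisfy $S(s)b_n=e^{-ns}b_n$. They therefore define a strongly continuous semigroup. The first coordinate functional $p$ has $\langle p,b_n\rangle=1$ for every $n$, so $\|S(s)^*p-p\|\ge1$ for every $s>0$.

## Chapter 6. NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMALITY

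### §6.1 Identification of the Robust Value

A *relaxed* process is one in which the control is a measurable family of probability measures on $\Omega$, against which $f$ and $\ell$ are averaged.

**Proposition (6.1).** *Assume* (H1)–(H3), *and let $f$ be Lipschitz in $y$, uniformly in $u$.*

(a) *Let $G=X\times[t_0,T]$ and $\Gamma=X\times\{T\}$, with $T>t_0$. Suppose $\Omega$ is bounded, and that on bounded sets $\ell$ and $\chi$ are bounded and uniformly continuous in $y$, uniformly in $u$. Then $\eta^*=\eta_0$.*

(b) *Let $B=0$, let $\Omega$ be compact, and let $\chi$ be continuous. Then $\eta^*$ is the infimal cost of the admissible relaxed processes, and is attained if finite.*

*Proof.* (a) A $\delta$-process has $|s_1-(T-t_0)|\le2\delta$. Adjust the duration of its control to $T-t_0$, either by deleting an initial piece or by prefixing a constant control. Solve (1.1) with this control and $w=0$. The result is admissible.

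In time $2\delta$, either trajectory moves from $y_0$ by at most
$$\sup_{s\le2\delta}\|S(s)y_0-y_0\|+O(\delta^{1/q}).$$
So they enter their common control interval at points which are uniformly close. By Gronwall's inequality they remain uniformly close, within a fixed bounded set. Their costs differ by a quantity tending to zero with $\delta$.

(b) Suppose ordinary controls $u_n$ converge in the usual weak topology of relaxed controls to $\mu$, and $w_n\to0$ in $L^1$. Let $\bar y$ be the relaxed solution for $\mu$.

The function $S(s-r)f(\bar y(r),u)$ is continuous on a compact set of triples $(s,r,u)$. It is therefore a uniform limit of finite sums of continuous scalar functions times fixed vectors. It follows that
$$\int_0^sS(s-r)\Big[f(\bar y(r),u_n(r))-\int_\Omega f(\bar y(r),u)\,d\mu_r(u)\Big]dr\to0$$
uniformly on bounded intervals. By Gronwall's inequality the states $y_n$ converge uniformly to $\bar y$. The running costs converge as well.

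Relaxed controls form a compact metrizable set in which ordinary controls are dense [Wa, ch. IV]. If $\eta^*<\infty$, take $\delta_n$-processes with $\delta_n\to0$ and costs tending to $\eta^*$. Their durations are bounded. Extending their controls to a common interval and taking a subsequence gives an admissible relaxed process of cost $\eta^*$. Conversely, density approximates every admissible relaxed process, and its cost, by $\delta_n$-processes with $\delta_n\to0$. □

**Theorem (6.2).** *Consider an admissible process in case* (a), *or an admissible relaxed process in case* (b). *It is optimal if and only if there is a sequence $\varphi^i\in\Psi_w$ such that*
$$\varphi^i(y(s))-\varphi^i(y_0)+\int_0^s\ell\,dr\to0\ \text{ uniformly on }[0,s_1],\qquad \chi(y(s_1))-\varphi^i(y(s_1))\to0 .$$
*Under* (H\*) *the sequence may be chosen in $\Psi$. Under* (H1)–(H3) *alone, the same condition characterizes the admissible processes of cost $\eta^*$.*

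*Proof.* By (2.1), the first expression is non-negative and non-decreasing in $s$. For relaxed processes this follows by the approximation in (6.1)(b). The second expression is also non-negative. Their sum at $s=s_1$ is the cost minus $\varphi^i(y_0)$. Apply (1.3), (1.4) and (6.1). □

No controllability or finite codimension hypothesis is needed in case (b). The Maximum Principle in infinite dimensions can fail without such a hypothesis [LY, ch. 4].

### §6.2 An Example

Let $X=Z\oplus Z$, where $Z$ is an infinite dimensional separable Hilbert space, and let the same unitary group $S$ act on each factor. Consider
$$\dot x_1=Ax_1+u,\qquad\dot x_2=Ax_2,\qquad x(0)=0,\qquad\|u\|\le1,$$
with cost $(1-\|x_2(1)\|)_+$. The value is $1$. By (1.4) and (6.1)(a), $C^1$ functions give lower bounds arbitrarily close to $1$.

Suppose that $\varphi\in\Psi$ and that $\varphi(\cdot,1)$ depends only on $\|x\|$ and finitely many continuous linear functionals. Choose a unit vector $e$ such that these functionals annihilate both $(e,0)$ and $(0,e)$. The control $u(s)=S(s-1)e$ reaches $(e,0)$. Hence
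$$\varphi(0,0)\le\varphi((e,0),1)=\varphi((0,e),1)\le0 .$$
Cylindrical and radial test functions, even in combination, give only the trivial bound.

### §6.3 Conclusions

The Vinter–Lewis value theorem extends to semilinear systems satisfying (H1)–(H3) in every separable Banach space, provided the value is understood robustly. Condition (H\*) is exactly what is needed for Fréchet smooth verification functions.

The robust value can be smaller than the ordinary one, for instance when a target can be approached at bounded cost but never reached. We have not shown that the dual supremum is attained. Nonlinearities which lose derivatives, and boundary controls which violate (H3), remain outside the theory.

## Appendix 1. SMOOTHED MAXIMA AND MINIMA

**Lemma (A1.1).** *Let $\psi_j$ be regular on open sets $O_j\subset O$, and let $\delta_j>0$, for $j$ in a finite or countable set. Suppose each point of $O$ has a neighbourhood $N$ and a finite non-empty index set $\mathcal I$ such that $N\subset O_i$ for $i\in\mathcal I$, and*
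$$\psi_j+\delta_j\le\max_{i\in\mathcal I}\psi_i\quad\text{on }N\cap O_j,\qquad j\notin\mathcal I .$$
*Then there is a regular $\varphi$ on $O$ with*
$$\sup_j\psi_j\le\varphi\le\sup_j(\psi_j+\delta_j),\qquad D\varphi(y)\in\operatorname{co}\{D\psi_j(y)\}.$$
*At each $y$, only indices with $y\in O_j$ are included.*

*Proof.* Define $\varphi(y)$ as the solution $\lambda$ of
$$\sum_j\delta_j^{-2}\,(\psi_j(y)+\delta_j-\lambda)_+^2=1 .$$
On $N$, first restrict the sum to $\mathcal I$. It is strictly decreasing in $\lambda$ wherever it is positive. There is a unique solution, lying between $\max_{\mathcal I}\psi_i$ and $\max_{\mathcal I}(\psi_i+\delta_i)$. All omitted terms vanish there, so it is also the unique solution of the full equation.

By the implicit function theorem, this solution is a $C^1$ function of the finitely many values $\psi_i(y)$. Its partial derivatives are non-negative and sum to one. □

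**Lemma (A1.2).** *Let $U$ be an open ball, and let $F:[0,s_0]\times U\to\mathbb R$ be bounded and Borel. Suppose each $F(s,\cdot)$ is regular, with derivative of norm at most $k$. Given $0<\sigma\le s_0$ and $\delta>0$, define $\widehat F(y)$ as the unique $\lambda$ satisfying*
$$\int_0^{s_0}(\lambda-F(s,y))_+^2\,ds=\sigma\delta^2 .$$

(a) *$\widehat F$ is regular and $\|D\widehat F\|\le k$.*

(b) $\inf_sF(s,y)\le\widehat F(y)\le\sup_{s\le\sigma}F(s,y)+\delta$.

(c) *Let $0\le h\le s_0/2$. Suppose that $F(s,y_1)\ge\widehat F(y_1)$ for $s\ge s_0/2$, and that $F(s+h,y_2)\le F(s,y_1)+b$ for $s\le s_0/2$. Then $\widehat F(y_2)\le\widehat F(y_1)+b$.*

*Proof.* Monotonicity in $\lambda$ gives (b), and shows that $\widehat F$ is $k$-Lipschitz. Along any line in $U$ the integral is $C^1$, with positive $\lambda$-derivative at the solution. The implicit function theorem gives
$$\langle D\widehat F(y),e\rangle=\frac{\int(\widehat F(y)-F(s,y))_+\,\langle D_yF(s,y),e\rangle\,ds}{\int(\widehat F(y)-F(s,y))_+\,ds}.$$
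Directional derivatives are measurable in $s$, as limits of difference quotients. Since $Y$ is separable, norms of differences of derivatives are measurable too. Dominated convergence proves (a), in either sense of regularity.

For (c), put $\lambda=\widehat F(y_1)$. Then
$$\sigma\delta^2=\int_0^{s_0/2}(\lambda-F(s,y_1))_+^2\,ds\le\int_0^{s_0}(\lambda+b-F(s,y_2))_+^2\,ds ,$$
so $\widehat F(y_2)\le\lambda+b$. □

## Appendix 2. A PENALTY ADAPTED TO THE SEMIGROUP

**Lemma (A2.1).** *Let $S$ be a strongly continuous contraction semigroup on $Y$, and let $P=\{p\in Y^*:\|p\|\le k\}$. There is a strictly convex, weak\* lower semi-continuous $\Theta:P\to[0,1]$ such that*
$$\Theta(S(h)^*p)\le\Theta(p)+h\qquad(h\ge0).$$
*Under* (H\*) *it can be chosen so that weak\* convergence $p_n\to p$, together with $\Theta(p_n)\to\Theta(p)$, implies norm convergence.*

*Proof.* Take $(e_i)$ dense in the unit ball of $Y$ and put
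$$Q(p)=\int_0^\infty e^{-s}\sum_{i\ge1}2^{-i}\langle p,S(s)e_i\rangle^2\,ds .$$
This is a positive definite quadratic form. On $P$ it is weak\* continuous and at most $k^2$. From $Q(p)\ge e^{-h}Q(S(h)^*p)$ we obtain $Q(S(h)^*p)\le Q(p)+k^2h$. A small multiple of $Q$ proves the first assertion.

Assume (H\*). Since $Y^*$ is separable, it has an equivalent dual norm $|\cdot|$ which is locally uniformly rotund [DGZ, §II.2]. In particular, weak\* convergence $p_n\to p$ together with $|p_n|\to|p|$ implies norm convergence. For $j\ge1$ set
$$\nu_j(p)=\sup_{s\ge0}\big(|S(s)^*p|-js\big).$$
These functions are convex, weak\* lower semi-continuous, and uniformly bounded on $P$. They satisfy
$$\nu_j(p)\ge|p|,\qquad\nu_j(S(h)^*p)\le\nu_j(p)+jh .$$
Strong continuity of the adjoint semigroup gives $\nu_j(p)\downarrow|p|$ as $j\to\infty$.

Let $\Theta$ be a sufficiently small positive multiple of $Q+\sum_j2^{-j}\nu_j$. Suppose $p_n\to p$ weak\* and $\Theta(p_n)\to\Theta(p)$. Each summand is lower semi-continuous, as is the sum of the others. Hence $\nu_j(p_n)\to\nu_j(p)$ for every $j$, and
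$$|p|\le\liminf|p_n|\le\limsup|p_n|\le\inf_j\nu_j(p)=|p| .$$
Norm convergence follows. □
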